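# The price of power enhancement: Exact limits on the number of moment equalities for every $p$-norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tests of $d$ moment equalities are often based on a norm of the sample moments, whitened by their sample covariance matrix. Kock and Preinerstorfer (2024) showed that larger finite exponents $p$ detect more alternatives, and combined the $p$-norms into one dominant test. Their theory requires $d=o(n^{2/5})$ and special covariance estimators. We determine exactly how many moments these tests can handle when the sample covariance matrix is used. Under bounded kurtosis, the $p$-norm based test controls size if and only if $d=o(n^{p/(2p-1)})$. The supremum-norm based test and the dominant test do so if and only if $d=o(\sqrt{n\log n})$. Outside these ranges the worst-case asymptotic size is one.

The explanation is a central limit theorem for the whitened moments, valid up to the optimal exponent $2/3$. Whitening adds a deterministic spurious noncentrality of length $O(d/\sqrt n)$, and a test over-rejects precisely when it is able to detect this vector. Removing the vector yields a dominant test for $d\le n^\gamma$ and every $\gamma<2/3$.

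## 1 Introduction

Many hypotheses in econometrics state that a long vector of moment functions has mean zero. Given $n$ observations $Y_1,\dots,Y_n\in\mathbb R^d$ of this vector, the usual evidence against the hypothesis is
$$W=\hat\Sigma^{-1/2}\sqrt n\,\bar Y,$$
where $\hat\Sigma$ is the sample covariance matrix. The Euclidean norm of $W$ gives Hotelling's test and the heteroskedasticity-robust Anderson–Rubin test. The power enhancement principle of Fan, Liao and Yao (2015) suggests adding the supremum-norm in order to detect sparse violations.

Kock and Preinerstorfer (2024), henceforth KP, went further. Building on Kock and Preinerstorfer (2023), they showed that the set of alternatives detected by a $p$-norm increases with $p<\infty$. They then constructed a test that is consistent whenever some $p$-norm based test is.

Under four moments, their results need $d=o(n^{2/5})$, up to a logarithm, and covariance estimators designed for theory rather than computation. Their simulations instead use the sample covariance matrix with $d$ near $n^{0.6}$. This leaves open when the tests, as actually computed, are valid, and whether the additional power has a cost. We answer both questions.

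| Test | Size is controlled if and only if |
|---|---|
| $p=2$ | $d=o(n^{2/3})$ |
| $2<p<\infty$ | $d=o(n^{p/(2p-1)})$ |
| $p=\infty$, its combination with $p=2$, and the dominant test | $d=o(\sqrt{n\log n})$ |

The ranking of the finite exponents by validity is thus the reverse of their ranking by consistency. We show that the two rankings have the same cause.

Earlier work on whitened statistics in growing dimension mostly concerns $p=2$. Donald, Imbens and Newey (2003) treat general moment conditions under slower growth of $d$. The boundary $n^{2/3}$ is known for Gaussian data (He, Meng, Zeng and Xu, 2021). Proportional growth can be handled with independent components (Pan and Zhou, 2011) or reflection symmetry (Boot and Ligtenberg, 2023). Giessing and Fan (2023) study bootstrap tests based on $p$-norms.

General-purpose Gaussian approximations do not reach the ranges in the table, even if the covariance matrix is known. KP rely on the convex-set bound of Fang and Koike (2024). Under fourth-moment conditions, the sharp Wasserstein error has order $d/\sqrt n$ (Fang, Su, Wang and Wang, 2026), and the error over convex sets can be equally large (Zhilova, 2026). Every threshold in the table exceeds $\sqrt n$.

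### 1.1 Summary of results

Let $\theta$ be the noncentrality parameter and $Z\sim\mathsf N_d(0,I)$. Theorem 3.1 shows that the $p$-norms of $W$ jointly behave like those of
$$Z+\theta+b,$$
where $b$ is an explicit function of the second and third moments and $\|b\|_2=O(d/\sqrt n)$. Under the null, the *size* of a test is therefore its Gaussian *power* against $b$. This leads to the thresholds above (Theorems 3.3 and 4.1). Below the thresholds, the consistency characterization for finite $p$ and the dominance result of KP continue to hold (Theorems 3.4 and 4.1). Theorem 4.2 removes $b$. Theorem 5.1 shows that the breakdown occurs in a simple instrumental variable model.

That an estimated weight matrix causes bias is an old observation. For $d=1$, $b$ is the classical leading bias of Student's statistic (Hall, 1992). Altonji and Segal (1996) and Newey and Smith (2004) study the corresponding bias of GMM estimators. Our contribution is to prove that this one vector accounts for the whole departure of the $p$-norms from their Gaussian behaviour, for $d$ far beyond $\sqrt n$ and with four moments.

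The proof combines the Slepian–Stein interpolation and smooth maximum of Chernozhukov, Chetverikov and Kato (2013) with leave-one-out resolvent identities from random matrix theory. All proofs are in the appendices.

## 2 The problem

Let $Y_i=h_n(X_{i,n},\beta_n^*)$ be the moment functions evaluated at a candidate parameter. Write $\mu$ and $\Sigma$ for the mean and covariance matrix of a generic copy $Y$. We test
$$H_0:\mu=0\qquad\text{against}\qquad H_1:\mu\ne0.$$
Throughout, $d=d(n)<n$ and $d\to\infty$. Dependence on $n$ is mostly suppressed.

Let $\mathcal P_d(L)$ be the set of distributions on $\mathbb R^d$ such that
$$L^{-1}I\preceq\Sigma\preceq LI\qquad\text{and}\qquad \mathbb E\langle Y-\mu,t\rangle^4\le L^4(t'\Sigma t)^2\quad\text{for all }t\in\mathbb R^d.$$
Let $\mathcal P_d^0(L)$ be its subset with $\mu=0$.

**Assumption 2.1.** For each $n$, the $Y_i$ are i.i.d. with a distribution in $\mathcal P_d(L)$, where $L\ge1$ does not depend on $n$.

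These are the distributional conditions of KP's four-moment result. Define
$$\hat\Sigma=\frac1n\sum_{i=1}^n(Y_i-\bar Y)(Y_i-\bar Y)',\qquad W=\hat\Sigma^{-1/2}\sqrt n\,\bar Y,\qquad\theta=\sqrt n\,\Sigma^{-1/2}\mu.$$
Square roots are symmetric, and inverses are Moore–Penrose inverses. For $p\in[2,\infty]$, the *$p$-norm based test* rejects if $\|W\|_p\ge\kappa_{n,p}$, where
$$\mathbb P(\|Z\|_p\ge\kappa_{n,p})\to\alpha\in(0,1).$$
As in KP, put $g_p(x)=x^2\vee|x|^p$ for $p<\infty$.

**Example.** In a linear instrumental variable model, $Y_i$ is the vector of $d$ instruments multiplied by the structural residual at $\beta_n^*$. We return to this example in Section 5.

## 3 Characterization of size and consistency of $p$-norm based tests

### 3.1 Gaussian approximation with the sample covariance matrix

With $G_t=(\Sigma+t^2I)^{-1}$, define the *spurious noncentrality*
$$b=-\frac{2}{\pi\sqrt n}\int_0^\infty\mathbb E\big[G_t(Y-\mu)\,(Y-\mu)'G_t(Y-\mu)\big]\,dt .\tag{1}$$
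If $\Sigma=I$, this reduces to
$$b=-\frac{\mathbb E[(Y-\mu)\|Y-\mu\|_2^2]}{2\sqrt n}.$$
Under Assumption 2.1 we always have $\|b\|_2=O(d/\sqrt n)$; see (A.3).

Call a sequence of finite sets $\mathfrak P_n\subset[2,\infty]$ *moderate* if $\log|\mathfrak P_n|=o(\log d)$ and the largest finite element of $\mathfrak P_n$ is $o(\log d/\log\log d)$. Every fixed finite set is moderate.

**Theorem 3.1.** *Let Assumption 2.1 hold and let $\|\theta\|_2^2=O(\sqrt d)$.*

1. *If $d=o(n^{2/3})$, then*
$$\sup_{r>0}\big|\mathbb P(\|W\|_2<r)-\mathbb P(\|Z+\theta+b\|_2<r)\big|\to0.$$
2. *If $d\le n^\gamma$ for some $\gamma<2/3$ and $\mathfrak P_n$ is moderate, then, uniformly over all positive radii $(r_p)_{p\in\mathfrak P_n}$,*
$$\mathbb P\big(\|W\|_p<r_p\ \ \forall p\in\mathfrak P_n\big)-\mathbb P\big(\|Z+\theta+b\|_p<r_p\ \ \forall p\in\mathfrak P_n\big)\to0.$$

The exponent $2/3$ cannot be improved. For $\mathsf N_d(0,I)$ data, $b=0$ and $\|W\|_2^2\sim n\chi^2_d/\chi^2_{n-d}$. If $d\asymp n^{2/3}$, the denominator shifts this statistic by about $d^2/n$, which has the order of its standard deviation.

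**Remark 3.1.** Theorem 3.1 covers situations in which $\hat\Sigma$ is inconsistent in spectral norm. Let $Y$ be a vector of independent signs, multiplied by $n^{1/4}$ with probability $1/n$. Assumption 2.1 holds. Yet with non-vanishing probability, some observation gives $\hat\Sigma$ an eigenvalue of order at least $d/\sqrt n$.

**Corollary 3.2.** *Let Assumption 2.1 hold with $\mu=0$, and let $p\in[2,\infty)$. Suppose $d\le n^\gamma$ for some $\gamma<2/3$; for $p=2$ it suffices that $d=o(n^{2/3})$. Then*
$$\mathbb P(\|W\|_p\ge\kappa_{n,p})\to\alpha\iff d^{-1/2}\sum_{j=1}^dg_p(b_j)\to0,$$
$$\mathbb P(\|W\|_p\ge\kappa_{n,p})\to1\iff d^{-1/2}\sum_{j=1}^dg_p(b_j)\to\infty.$$

The second condition is KP's criterion for consistency, evaluated at $b$.

### 3.2 The exact growth conditions

Define
$$d_p(n)=n^{p/(2p-1)}\quad\text{for }p\in[2,\infty),\qquad d_\infty(n)=\sqrt{n\log n}.$$

**Theorem 3.3.** *Let $p\in[2,\infty]$.*

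1. *Size control: If $d=o(d_p(n))$, then for every $L$,*
$$\sup_{P\in\mathcal P_d^0(L)}\big|\mathbb P_P(\|W\|_p\ge\kappa_{n,p})-\alpha\big|\to0.$$
2. *Breakdown: If $d$ is not $o(d_p(n))$, then*
$$\sup_{L\ge1}\ \limsup_{n\to\infty}\ \sup_{P\in\mathcal P_d^0(L)}\mathbb P_P(\|W\|_p\ge\kappa_{n,p})=1.$$

To see where the thresholds come from, let $b$ have a single non-zero entry of order $d/\sqrt n$. A $p$-norm detects one coordinate once its magnitude exceeds $d^{1/(2p)}$ in order, or $\sqrt{\log d}$ for $p=\infty$. Equating the two magnitudes gives $d_p(n)$.

For $p=2$ the statistic is invariant under invertible linear maps. In that case the eigenvalue bounds on $\Sigma$ can be replaced by invertibility.

### 3.3 Consistency

**Theorem 3.4.** *Let Assumption 2.1 hold, let $p\in[2,\infty)$ and let $d=o(d_p(n))$. Without any restriction on $\theta$,*
$$\mathbb P(\|W\|_p\ge\kappa_{n,p})\to1\iff d^{-1/2}\sum_{j=1}^dg_p(\theta_j)\to\infty.$$

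KP's characterization thus holds on the entire range in which the test is valid.

## 4 Tests dominating all $p$-norm based tests

### 4.1 The dominant test with the sample covariance matrix

A *combination test* has the form
$$\psi_n=\mathbf 1\{\|W\|_p\ge r_{n,p}\text{ for some }p\in\mathfrak P_n\},$$
where $\mathfrak P_n$ is moderate and contains $\infty$, and
$$\mathbb P(\|Z\|_p\ge r_{n,p}\text{ for some }p\in\mathfrak P_n)\to\alpha,\qquad\liminf_{n\to\infty}\mathbb P(\|Z\|_\infty\ge r_{n,\infty})>0.$$
We call it *rich* if there are arbitrarily large finite $q$ that belong to $\mathfrak P_n$ for all large $n$ and satisfy $\liminf_n\mathbb P(\|Z\|_q\ge r_{n,q})>0$.

KP's implementation of the power enhancement principle is a combination test with $\mathfrak P_n=\{2,\infty\}$. Their dominant test is a rich combination test, provided its exponents are added slowly enough for $\mathfrak P_n$ to be moderate.

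**Theorem 4.1.** *Let $\psi_n$ be a combination test.*

1. *Size control: Both parts of Theorem 3.3 hold for $\psi_n$, with threshold $d_\infty(n)=\sqrt{n\log n}$.*
2. *Dominance: Let $\psi_n$ be rich, let Assumption 2.1 hold and let $d=o(\sqrt{n\log n})$. If the $p$-norm based test is consistent for some $p\in[2,\infty]$ and some level in $(0,1)$, then $\mathbb E\psi_n\to1$.*

Enhancing the Anderson–Rubin test in this way therefore lowers the permissible number of moments from $o(n^{2/3})$ to $o(\sqrt{n\log n})$. Once the supremum-norm is included, the intermediate norms cost nothing further.

### 4.2 Removing the spurious noncentrality

Since $b$ is linear in the third moments, it can be cancelled by multipliers. The wild bootstrap uses multipliers that preserve third moments (Mammen, 1993); here we need the opposite.

Let $\ell=(\log d)^2$ and $\sigma^2=(\ell^3+\ell^2)/(1+\ell^3)$. Let $\xi_1,\dots,\xi_n$ be i.i.d. and independent of the data. Each equals $-\ell/\sigma$ with probability $1/(1+\ell^3)$, and $1/\sigma$ otherwise. Then
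$$\nu:=\mathbb E\xi_1=1-O(1/\ell),\qquad\mathbb E\xi_1^2=1,\qquad\mathbb E\xi_1^3=0,\qquad\mathbb E\xi_1^4=O(\ell).$$
Put
$$\hat\Sigma^\xi=\frac1n\sum_{i=1}^n\xi_i^2(Y_i-\bar Y)(Y_i-\bar Y)',\qquad W^\xi=(\hat\Sigma^\xi)^{-1/2}\frac1{\sqrt n}\sum_{i=1}^n\xi_iY_i.$$
Let $\psi_n^\xi$ be a rich combination test computed from $W^\xi$.

**Theorem 4.2.** *Let Assumption 2.1 hold and let $d\le n^\gamma$ for some $\gamma<2/3$.*

1. *Size control: If $\mu=0$, then $\mathbb E\psi_n^\xi\to\alpha$.*
2. *Dominance: If $\mathbb P(\|Z+\theta\|_p\ge\kappa_{n,p})\to1$ for some $p\in[2,\infty]$ and some level in $(0,1)$, then $\mathbb E\psi_n^\xi\to1$.*

The benchmark in Part 2 is the infeasible test with Gaussian data and known $\Sigma$. The test $\psi_n^\xi$ is randomized, and we do not claim that its range is the largest attainable by any test. It shows that skewness is the only reason why the thresholds in Theorem 3.3 fall polynomially below $n^{2/3}$.

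## 5 Many IVs and the breakdown of size control

Suppose the instruments are an intercept and $z\sim\mathsf N_{d-1}(0,I)$. Let the structural error $\varepsilon$ be independent of $z$, with a fixed distribution that is bounded, has no atom at zero, and has mean zero and variance one. At the true parameter,
$$Y=\varepsilon\,(1,z')'.\tag{2}$$
Then $\Sigma=I$, and Assumption 2.1 holds with $L^4=3\mathbb E\varepsilon^4$. Write $\varsigma=\mathbb E\varepsilon^3$. Two-point distributions give every real value of $\varsigma$. Formula (1) becomes
$$b=-\frac{\varsigma d}{2\sqrt n}(1,0,\dots,0)'.$$

**Theorem 5.1.** *In model (2), let $\varsigma\ne0$, $d/n\to0$ and $d/\sqrt n\to\infty$. Then*
$$W_1=-\big(\varsigma/2+o_P(1)\big)\,d/\sqrt n,$$
*and the following hold for every $p\in[2,\infty]$.*

1. *If $d/d_p(n)\to\infty$, the $p$-norm based test rejects with probability tending to one.*
2. *For all $c_0,\eta>0$ there is a $\varsigma_0=\varsigma_0(p,\alpha,c_0,\eta)$ such that $d\ge c_0d_p(n)$ and $|\varsigma|\ge\varsigma_0$ imply $\liminf_n\mathbb P(\|W\|_p\ge\kappa_{n,p})\ge1-\eta$.*

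The breakdown needs neither heavy tails nor heteroskedasticity. Whitening turns a skewed error into what looks like a sparse violation of the intercept's moment condition.

In KP's simulations, the instruments are symmetric and independent of the error, so $b=0$ under the null. Their designs have $\log d/\log n$ between $0.54$ and $0.62$. This is outside the range of their theory but within that of Theorem 3.1. At their largest design, $(n,d)=(100{,}000,\ 1{,}000)$, model (2) gives $|b_1|\approx1.6|\varsigma|$. The 5% critical value of the supremum-norm there is about $4$.

## Appendix A: Notation and known results

The letter $c$ denotes absolute constants, and $C$ denotes constants of the form $cL^c$. Both may change between appearances. For matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_F$ the Frobenius norm. Put
$$\rho=\frac{d^{3/4}}{\sqrt n},\qquad x_i=\frac{Y_i-\mu}{\sqrt n},\qquad s=\sum_{i=1}^nx_i,\qquad A=\sum_{i=1}^nx_ix_i',\qquad V=A^{-1/2}s.$$
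Then $\hat\Sigma=A-ss'/n$ and $W=\hat\Sigma^{-1/2}(s+\Sigma^{1/2}\theta)$.

We abbreviate $\frac2\pi\int_0^\infty(\cdot)\,dt$ by $\int(\cdot)$, and write $G=G_t$ and $\omega=(1+t^2)^{-1}$. Thus $\int\omega=1$ and $\int\omega^2=1/2$. For positive definite $M$,
$$M^{-1/2}=\int(M+t^2I)^{-1}.$$

Let $x$ be distributed as $x_1$, so that $\|\langle x,y\rangle\|_{L^4}\le Cn^{-1/2}\|y\|_2$ for every $y$. Let $M$ be a fixed matrix with $d$ columns and at most $d$ rows, and let $\zeta$ be a scalar function of $x$. The inequalities of Minkowski and Hölder give
$$\big\|\|Mx\|_2\big\|_{L^4}\le Cn^{-1/2}\|M\|_F,\qquad\big\|\|Mx\|_4\big\|_{L^4}\le Cn^{-1/2}d^{1/4}\|M\|,\tag{A.1}$$
$$\|\mathbb E[x\zeta]\|_2\le Cn^{-1/2}\|\zeta\|_{L^{4/3}},\qquad\|\mathbb E[xx'\zeta]\|_F\le Cn^{-1}\sqrt d\,\|\zeta\|_{L^2}.\tag{A.2}$$
For the last bound, first bound the spectral norm and then multiply by $\sqrt d$. With $\bar b=\mathbb E[x\,x'Gx]$ we have $b=-n\int G\bar b$. Hence
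$$\|\bar b\|_2\le Cdn^{-3/2},\qquad\|b\|_2\le Cd/\sqrt n.\tag{A.3}$$

We use the following published results.

**(K1)** (Oliveira, 2016.) For $\delta\in(0,1)$, with probability at least $1-\delta$,
$$A\succeq\Big(1-cL^2\sqrt{(d+\log(2/\delta))/n}\Big)\Sigma.$$

**(K2)** (Kolmogorov–Rogozin; see Petrov, 1995, Chapter 2.) Let $Q(\zeta;\lambda)=\sup_y\mathbb P(y\le\zeta\le y+\lambda)$. For independent $\zeta_j$ and $0<\lambda_j\le\lambda$,
$$Q\Big(\sum_j\zeta_j;\lambda\Big)\le c\lambda\Big(\sum_j\lambda_j^2\big(1-Q(\zeta_j;\lambda_j)\big)\Big)^{-1/2}.$$

**(K3)** (Nazarov; see Chernozhukov, Chetverikov and Kato, 2017, Lemma A.1.) For all $a\in\mathbb R^d$ and $\lambda>0$, $Q(\|Z+a\|_\infty;\lambda)\le c\lambda\sqrt{\log d}$.

**(K4)** (Kock and Preinerstorfer, 2023; KP, Theorem 3.1.) Let $p<\infty$, $\Lambda_p(y)=\mathbb E|Z_1+y|^p$ and $\sigma_p^2=\operatorname{Var}|Z_1|^p$. Then $\Lambda_p(y)-\Lambda_p(0)\asymp g_p(y)$ uniformly in $y$, and $\kappa_{n,p}^p=d\Lambda_p(0)+O(\sqrt d)$. If
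$$d^{-1/2}\sum_j[\Lambda_p(a_j)-\Lambda_p(0)]\to k\in[0,\infty],$$
then $\mathbb P(\|Z+a\|_p\ge\kappa_{n,p})\to1-\Phi(\Phi^{-1}(1-\alpha)-k/\sigma_p)$.

**(K5)** (Kock and Preinerstorfer, 2023, equation (8) and Theorem 3.5.) We have $\kappa_{n,\infty}\sim\sqrt{2\log d}$. Changing $\kappa_{n,\infty}$ by $o(1/\sqrt{\log d})$ does not change the limiting level. Whether $\mathbb P(\|Z+a\|_\infty\ge\kappa_{n,\infty})\to1$ does not depend on $\alpha\in(0,1)$.

## Appendix B: Gaussian approximation for smooth functions

For $K\ge1$, call $F\in C^3(\mathbb R^d)$ *$K$-regular* if at every point, and for all $y_1,y_2,y_3\in\mathbb R^d$,
$$\|\nabla F\|_2\le K,\qquad\|\nabla^2F\|_F\le K,$$
$$|\nabla^2F[y_1,y_2]|\le K\|y_1\|_4\|y_2\|_4,\qquad|\nabla^3F[y_1,y_2,y_3]|\le K\|y_1\|_4\|y_2\|_4\|y_3\|_4.$$
Fix a smooth non-increasing function $\chi$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$.

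**Proposition B.1.** *Let $F_1,\dots,F_k$ be $K$-regular, and put $f=\prod_l\chi(F_l)$ and $J=kK$. For i.i.d. observations from any distribution in $\mathcal P_d(L)$,*
$$|\mathbb Ef(V-b)-\mathbb Ef(Z)|\le CJ^3\rho.$$

*Proof.* Since $0\le f\le1$, we may assume $\rho\le1/C$ for a suitable $C$. In particular $d/n\le\rho^2$ is small.

**Step 1: Derivatives of $f$.** Put $\Gamma_z(y)=\sum_l|\langle\nabla F_l(z),y\rangle|$, so that $\Gamma_z(y)\le J\|y\|_2$. The chain rule gives $\|\nabla f\|_2\le cJ$, $\|\nabla^2f\|_F\le cJ^2$, and
$$|\nabla f(z)[y]|\le c\Gamma_z(y),\qquad|\nabla^2f(z)[y_1,y_2]|\le c\Gamma_z(y_1)\Gamma_z(y_2)+cJ\|y_1\|_4\|y_2\|_4,$$
$$|\nabla^3f(z)[y_1,y_2,y_3]|\le c\prod_{i=1}^3\big(\Gamma_z(y_i)+J\|y_i\|_4\big).$$
For a base point $w$, define the norm $N(y)=\|y\|_4+\Gamma_w(y)/J$. Then $N(y)\le2\|y\|_2$. By regularity,
$$\Gamma_{w+z}(y)\le JN(y)(1+N(z)).$$

Let $\|u\|_2\le1$, $v=u+e$ and $\tau\in[0,1]$. Define
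$$r_1=\nabla f(w+\tau v)[u]-\nabla f(w)[u]-\tau\nabla^2f(w)[u,v],$$
$$r_2=\nabla^2f(w+\tau v)[u,u]-\nabla^2f(w)[u,u].$$
If $N(v)\le1$, Taylor's theorem gives $|r_1|+|r_2|\le cJ^3(N(u)N(v)^2+N(u)^2N(v))$. If $N(v)>1$, we bound each term separately, using $\Gamma_z(u)\le J$ for one factor in $r_2$. This gives $|r_1|+|r_2|\le cJ^2N(u)N(v)$. Moreover,
$$N(v)\wedge N(v)^2\le4N(u)^2+4N(e)^{3/2}.$$
In both cases, therefore,
$$|r_1|+|r_2|\le cJ^3\big(N(u)^3+N(u)N(e)^{3/2}\big).\tag{B.1}$$

**Step 2: Interpolation.** Take $Z$ independent of the data and put $V_\tau=\tau(V-b)+\sqrt{1-\tau^2}\,Z$. Gaussian integration by parts yields
$$D(\tau):=\frac{d}{d\tau}\mathbb Ef(V_\tau)=\mathbb E\big[\nabla f(V_\tau)[V-b]-\tau\operatorname{tr}\nabla^2f(V_\tau)\big].$$
It suffices to show that $|D(\tau)|\le CJ^3\rho$ for all $\tau\in(0,1)$.

Let $u_i=A^{-1/2}x_i$. Then $V=\sum_iu_i$ and $\|u_i\|_2\le1$. Whenever $A$ is invertible, we have the exact identity
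$$\sum_{i=1}^nu_iu_i'=I.$$
Write $x=x_n$ and $u=u_n$. Let $A_-$ and $s_-$ be the sums defining $A$ and $s$ with $x$ omitted, and put $V_-=A_-^{-1/2}s_-$. Set
$$v=V-V_-,\qquad e=v-u,\qquad w=\tau(V_--b)+\sqrt{1-\tau^2}\,Z.$$
Then $V_\tau=w+\tau v$, and $w$ is independent of $x$.

By (K1), the event $\mathcal G=\{A_-\succeq\Sigma/2\}$ has probability at least $1-2\exp(-n/C)$. Exchangeability and the identity above give
$$D(\tau)=\mathbb E\mathbf 1_{\mathcal G}\big[n\nabla f(V_\tau)[u]-\tau n\nabla^2f(V_\tau)[u,u]-\nabla f(V_\tau)[b]\big]+\text{error},$$
where $|\text{error}|\le CJ^2n\exp(-n/C)\le CJ^2\rho$. The first two terms in the bracket sum to
$$n\nabla f(w)[u]+\tau n\nabla^2f(w)[u,e]+nr_1-\tau nr_2.$$
The third differs from $-\nabla f(w)[b]$ by at most $cJ^2\|b\|_2\|v\|_2$.

Let $\mathbb E_x$ denote integration over $x$ alone. By (B.1), the proposition follows once we show that each of
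$$T_1=\mathbb E\mathbf 1_{\mathcal G}\|n\mathbb E_xu-b\|_2,\qquad T_2=n\,\mathbb E\mathbf 1_{\mathcal G}\|\mathbb E_x[ue']\|_F,$$
$$T_3=n\,\mathbb E\mathbf 1_{\mathcal G}\big[N(u)^3+N(u)N(e)^{3/2}\big],\qquad T_4=\|b\|_2\,\mathbb E\mathbf 1_{\mathcal G}\|v\|_2$$
is at most $C\rho$.

**Step 3: Resolvents.** From now on we work on $\mathcal G$, and $L^r$-norms refer to $x$ alone. Put
$$R=(A_-+t^2I)^{-1},\qquad q=x'Rx,\qquad m=x'Rs_-,\qquad\Delta=A_--\Sigma.$$
Then $\|R\|+\|G\|\le C\omega$ and $0\le q\le C\|x\|_2^2$. The Sherman–Morrison formula gives
$$u=\int\frac{Rx}{1+q},\qquad e=-\int\frac{Rx\,m}{1+q}.\tag{B.2}$$
The resolvent identity gives
$$R-G=-R\Delta G=-G\Delta G+G\Delta R\Delta G.\tag{B.3}$$
Finally, $\Delta=\sum_{i<n}(x_ix_i'-\Sigma/n)-\Sigma/n$. For a fixed vector or $d\times d$ matrix $M$, (A.1) therefore implies
$$\mathbb E\|\Delta M\|_F^2\le n\,\mathbb E\|x\|_2^2\|M'x\|_2^2+\|\Sigma M\|_F^2/n^2\le C(d/n)\|M\|_F^2.\tag{B.4}$$
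Each integrand below has a factor bounded by $C\omega$ in every integration variable. Bounds on the other factors that are uniform in $t$ thus suffice.

**Step 4: The term $T_1$.** Let $q_0=x'Gx$. Since $\mathbb Ex=0$, (B.2) gives
$$n\mathbb E_xu-b=-n\int(R-G)\bar b-n\int R\,\mathbb E_x\Big[x\Big(q-q_0-\frac{q^2}{1+q}\Big)\Big].$$
By (B.3), (B.4) and (A.3), the first integral contributes at most $Cn\sqrt{d/n}\,dn^{-3/2}=C\rho^2$.

By (A.2), the second contributes at most $C\sqrt n$ times the expected $L^{4/3}$-norm of the expression in parentheses. By (B.3), that expression is bounded in absolute value by
$$q^{3/2}+|x'G\Delta Gx|+C\|\Delta Gx\|_2^2.$$
We treat these three terms in turn.

- We have $\|q^{3/2}\|_{L^{4/3}}=(\mathbb E_xq^2)^{3/4}\le C(d/n)^{3/2}$.
- Conditioning on $x$ gives $\mathbb E(x'G\Delta Gx)^2\le C\,\mathbb E\|x\|_2^4/n\le Cd^2/n^3$.
- By (A.1), the $L^2$-norm of $\|\Delta Gx\|_2^2$ is at most $C\|\Delta\|_F^2/n$. By (B.4), its expectation is at most $Cd^2/n^2$.

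Consequently $T_1\le C(\rho^2+d/n+d^2n^{-3/2})\le C\rho^2$.

**Step 5: The term $T_2$.** We first show that
$$\mathbb E\mathbf 1_{\mathcal G}\|R\Delta Gs_-\|_2\le Cd/\sqrt n.\tag{B.5}$$
With all indices below $n$,
$$\Delta Gs_-=\sum_ix_i\,(x_i'Gx_i)+\sum_{i\ne j}(x_ix_i'-\Sigma/n)Gx_j-\frac2n\Sigma Gs_-.$$
Let $X$ be the matrix with rows $x_i'$. Then $\|RX'\|^2=\|RA_-R\|\le C$. After multiplication by $R$, the first sum thus has norm at most $C(\sum_i\|x_i\|_2^4)^{1/2}$, whose expectation is at most $Cd/\sqrt n$.

Each summand of the second sum has mean zero given either $x_i$ or $x_j$. The second moment of that sum is therefore at most
$$2n^2\,\mathbb E\|x_1\|_2^2\langle x_1,Gx_2\rangle^2\le Cd^2/n.$$
The last term has expected norm at most $C\sqrt d/n$. This proves (B.5).

Let a tilde indicate evaluation at a second integration variable $\tilde t$. By (B.2),
$$\mathbb E_x[ue']=-\iint R\,\mathbb E_x[xx'\tilde m(1-\eta)]\,\tilde R,\qquad\eta=1-\frac1{(1+q)(1+\tilde q)}.$$
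Here $0\le\eta\le1$ and $\eta^2\le C\|x\|_2^2$. Write $\tilde m=m_0+m_1$, where $m_0=x'\tilde Gs_-$ and $m_1=-x'\tilde R\Delta\tilde Gs_-$. Then
$$\tilde m(1-\eta)=m_0-m_0\eta+m_1(1-\eta).$$

- Since $\tilde Gs_-$ has second moment matrix at most $CI$,
$$\mathbb E\|\mathbb E_x[xx'm_0]\|_F^2\le C\|\mathbb Ex^{\otimes3}\|_F^2=C\,\mathbb E\langle x_1,x_2\rangle^3\le Cd^{3/2}/n^3.$$
This part contributes at most $C\rho$ to $T_2$.
- We have $\mathbb E\mathbf 1_{\mathcal G}m_0^2\eta^2\le C\,\mathbb Em_0^2\|x\|_2^2\le C\,\mathbb E\|x\|_2^4\le Cd^2/n^2$. By (A.2), this part contributes at most $C\sqrt d\cdot d/n=C\rho^2$.
- By (B.5), $\mathbb E\mathbf 1_{\mathcal G}\|m_1\|_{L^2}\le Cd/n$. By (A.2), this part also contributes at most $C\rho^2$.

Thus $T_2\le C\rho$.

**Step 6: The terms $T_3$ and $T_4$.** The norm $N$ does not depend on $x$. Hence (A.1) gives $\|N(Rx)\|_{L^4}\le C\omega\,d^{1/4}n^{-1/2}$. Also $\|m\|_{L^4}\le Cn^{-1/2}\|s_-\|_2$. By (B.2),
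$$\|N(u)\|_{L^4}\le Cd^{1/4}n^{-1/2},\qquad\|N(e)\|_{L^2}\le Cd^{1/4}n^{-1}\|s_-\|_2.$$
Hölder's inequality gives $\mathbb E_xN(u)N(e)^{3/2}\le\|N(u)\|_{L^4}\|N(e)\|_{L^2}^{3/2}$. Since $\mathbb E\|s_-\|_2^2\le Cd$,
$$T_3\le C\big(d^{3/4}n^{-1/2}+d^{11/8}n^{-1}\big)\le C\rho.$$
Similarly, (B.2) gives $\mathbb E\mathbf 1_{\mathcal G}\|v\|_2\le C\sqrt{d/n}$. With (A.3), $T_4\le C\rho^2$. ∎

**Lemma B.2.** *If $\|\theta\|_2^2=O(\sqrt d)$ and $C\rho\to0$, then $\|W-V-\theta\|_2=O_P(C\rho)$.*

*Proof.* We have $\|\hat\Sigma-A\|=O_P(Cd/n)$. Together with (K1), this shows that $A$ and $\hat\Sigma$ are both at least $I/(4L)$ with probability tending to one. On that event the resolvent identity gives
$$\|(\hat\Sigma^{-1/2}-A^{-1/2})s\|_2\le C\|\hat\Sigma-A\|\,\|s\|_2=O_P(C\rho^2)$$
and
$$\|(\hat\Sigma^{-1/2}-\Sigma^{-1/2})\Sigma^{1/2}\theta\|_2\le C\int\omega\,\|(A-\Sigma)G\Sigma^{1/2}\theta\|_2+C\|\hat\Sigma-A\|\,\|\theta\|_2.$$
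The bound (B.4) also holds for $A-\Sigma$. The last display is therefore $O_P(C\sqrt{d/n}\,\|\theta\|_2)=O_P(C\rho)$. ∎

Put $U=W-\theta-b$. The function $f$ in Proposition B.1 is bounded and $cJ$-Lipschitz. So for $\|\theta\|_2^2=O(\sqrt d)$ and any sequence of such functions,
$$CJ^3\rho\to0\quad\Longrightarrow\quad\mathbb Ef(U)-\mathbb Ef(Z)\to0.\tag{B.6}$$

## Appendix C: Proof of Theorem 3.1

Let $a=\theta+b$, so that $W=U+a$. It suffices to consider an arbitrary sequence of radii.

**Part 1.** Let $\varphi(y)=(d+\|y+a\|_2^2)^{1/2}$. Its first three derivatives have Euclidean operator norms at most $1$, $d^{-1/2}$ and $6/d$. Since $\|y\|_2\le d^{1/4}\|y\|_4$, the function
$$F=\delta^{-1}\big(\varphi-\sqrt{d+r^2}\big)$$
is $(6/\delta)$-regular for fixed $\delta\in(0,1)$. Moreover,
$$\chi(F(y)+1)\le\mathbf 1\{\|y+a\|_2<r\}\le\chi(F(y)).$$
By (B.6), the two probabilities in Part 1 differ by at most $Q(\varphi(Z);2\delta)+o(1)$.

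By (A.3), $\|a\|_2^2=O(\sqrt d)$. The central limit theorem therefore gives $\varphi(Z)-(2d+\|a\|_2^2)^{1/2}\rightsquigarrow\mathsf N(0,1/4)$. Hence $Q(\varphi(Z);2\delta)\le c\delta+o(1)$. Now let $\delta\downarrow0$.

**Part 2.** The following argument compares $U+a$ with $Z+a$ for any deterministic $a$.

We have $\rho\le d^{-\gamma_0}$, where $\gamma_0=1/(2\gamma)-3/4>0$. Put $\delta=d^{-(\gamma_0\wedge1)/10}$ and $T=\log d$. Let $\bar p$ be the largest finite element of $\mathfrak P_n\cup\{2\}$. For finite $p$, define
$$c_{p,j}=(1+|a_j|)^{p-1},\qquad S_p=\Big(\sum_jc_{p,j}^2\Big)^{1/2}\ge\sqrt d.$$
Set
$$F_p^0(y)=\frac{\|y+a\|_p^p-r_p^p}{\delta S_p}\quad(p<\infty),\qquad F_\infty^0(y)=\frac{\|y+a\|_\infty-r_\infty}\delta.$$

*Smoothing for $p=\infty$.* Let $B=\log(2d)/\delta$. Define $F_\infty$ by replacing $\|y+a\|_\infty$ in $F^0_\infty$ with
$$B^{-1}\log\sum_j\big(\exp(B(y_j+a_j))+\exp(-B(y_j+a_j))\big).$$
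Then $|F_\infty-F_\infty^0|\le1$ everywhere. For each of the first three derivatives of $F_\infty$, the absolute values of the entries sum to at most $cB^2/\delta$. Since $\|\cdot\|_\infty\le\|\cdot\|_4$, the function $F_\infty$ is $(cB^2/\delta)$-regular.

*Smoothing for finite $p$.* Let $\eta=\frac12(\delta/\sqrt d)^{1/2}$ and
$$\phi(z)=|z|^p\big(1-\chi(|z|/\eta-1)\big).$$
Then $|\phi(z)-|z|^p|\le\delta/\sqrt d$. For $1\le k\le3$, we have $|\phi^{(k)}(z)|\le cp^3|z|^{p-k}\mathbf 1\{|z|\ge\eta\}$.

Choose a smooth $\iota:\mathbb R\to[-2T,2T]$ that is the identity on $[-T,T]$ and has its first three derivatives bounded by $c$. Define $F_p$ by replacing each $|y_j+a_j|^p$ in $F_p^0$ with $\phi_j(y_j)=\phi(a_j+\iota(y_j))$. Then $|F_p-F_p^0|\le1$ on $\{\|y\|_\infty\le T\}$.

Put $H=c\bar p^3(3T)^{\bar p}$, which is $d^{o(1)}$ because $\mathfrak P_n$ is moderate. We have
$$|\phi_j'|+|\phi_j''|\le Hc_{p,j},\qquad|\phi_j'''|\le H(c_{p,j}+1/\eta).$$
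The derivative tensors of $F_p$ are diagonal. By Hölder's inequality, $F_p$ is therefore $K$-regular with
$$K=\frac H\delta\Big(1+\frac{d^{1/4}}{\eta S_p}\Big)\le3H\delta^{-3/2}.$$

*Anti-concentration.* Fix a finite $p$ and put $\zeta_j=|Z_j+a_j|^p$. We claim that
$$Q(\zeta_j;4^{1-p}c_{p,j})\le0.7.\tag{C.1}$$
If $|a_j|\le3$, the interval length in (C.1) is at most one. The preimage of such an interval under $|\cdot|^p$ has Lebesgue measure at most two. Its probability is thus at most $\mathbb P(|Z_1|\le1)<0.7$.

If $|a_j|>3$, assume $a_j>0$ by symmetry. The map $z\mapsto z^p$ has derivative at least $p4^{1-p}c_{p,j}$ for $z\ge(1+a_j)/4$. Therefore
$$Q(\zeta_j;\lambda)\le\Phi(-2|a_j|/3)+4^{p-2}\lambda/c_{p,j},\tag{C.2}$$
which implies (C.1).

Now distinguish two cases.

- If $\max_jc_{p,j}\le\sqrt\delta S_p$, apply (K2) with $\lambda=\sqrt\delta S_p$ and $\lambda_j=4^{1-p}c_{p,j}$.
- Otherwise some $j$ has $c_{p,j}>\sqrt\delta S_p\ge d^{1/4}$. Then $1+|a_j|\ge d^{1/(4\bar p)}\ge\log d$ for large $d$. Condition on the other coordinates and apply (C.2) with $\lambda=6\delta S_p$.

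In both cases, for large $d$,
$$\mathbb P(|F_p^0(Z)|\le3)\le Q\Big(\sum_j\zeta_j;6\delta S_p\Big)\le c4^{\bar p}\sqrt\delta+1/d.$$
Together with (K3) and $|\mathfrak P_n|=d^{o(1)}$, this gives
$$\sum_{p\in\mathfrak P_n}\mathbb P(|F_p^0(Z)|\le3)\to0.\tag{C.3}$$

*Conclusion.* Put $f^+=\prod_p\chi(F_p-1)$ and $f^-=\prod_p\chi(F_p+2)$. On $\{\|y\|_\infty\le T\}$,
$$f^-\le\mathbf 1\{F_p^0<0\ \ \forall p\}\le f^+,\qquad f^+-f^-\le\sum_p\mathbf 1\{|F_p^0|\le3\}.$$
For both functions $J\le d^{o(1)}\delta^{-3}$. Thus $CJ^3\rho\le d^{o(1)-\gamma_0/10}\to0$, and (B.6) applies.

If $\mathfrak P_n=\{\infty\}$, the last display holds on all of $\mathbb R^d$, so (B.6) and (C.3) prove the assertion. Applying this special case with $a=0$ shows that $\mathbb P(\|U\|_\infty>T)\to0$. The same holds for $Z$. The restriction to $\{\|y\|_\infty\le T\}$ therefore costs only $o(1)$, and the general case follows from (B.6) and (C.3). ∎

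## Appendix D: Proof of Theorem 5.1

The vectors (2) are centered, isotropic and uniformly sub-Gaussian. Since $d/n\to0$, we have $\|A-I\|=o_P(1)$ (Vershynin, 2018, Theorem 4.6.1).

Let $M$ be the $n\times(d-1)$ matrix with rows $\varepsilon_iz_i'/\sqrt n$, and put
$$P_t=M(M'M+t^2I)^{-1}M',\qquad k_t=s_1-\frac1{\sqrt n}\sum_{i,j}\varepsilon_i(P_t)_{ij}.$$
Block inversion gives
$$[(A+t^2I)^{-1}s]_1=[(A+t^2I)^{-1}]_{11}\,k_t,\qquad s'A^{-1}s=\sum_{i,j}(P_0)_{ij}+[A^{-1}]_{11}\,k_0^2.\tag{D.1}$$
Uniformly in $t$ and $i$,
$$[(A+t^2I)^{-1}]_{11}=\omega(1+o_P(1)),\qquad(P_t)_{ii}=\omega(1+o_P(1))\,\varepsilon_i^2\|z_i\|_2^2/n.$$
Hence $\sum_i\varepsilon_i(P_t)_{ii}=\omega d(\varsigma+o_P(1))$ uniformly in $t$.

Multiplying the $z_i$ by independent random signs preserves the law of the data. It multiplies $(P_t)_{ij}$ by the product of the $i$th and $j$th signs. Since $\|P_t\|_F^2\le d$, it follows that
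$$\sup_t\mathbb E\Big(\sum_{i\ne j}\varepsilon_i(P_t)_{ij}\Big)^2=O(d),\qquad\mathbb E\,\Omega^2\le2d,\quad\text{where }\Omega=\sum_{i\ne j}(P_0)_{ij}.$$
Also $s_1=O_P(1)$. Finally,
$$(\hat\Sigma+t^2I)^{-1}s=\frac{(A+t^2I)^{-1}s}{1-s'(A+t^2I)^{-1}s/n},$$
and the denominator is $1+o_P(1)$ uniformly in $t$. Integrating the first identity in (D.1) now yields
$$W_1=-(\varsigma+o_P(1))\frac d{\sqrt n}\int\omega^2+O_P(1)=-\Big(\frac\varsigma2+o_P(1)\Big)\frac d{\sqrt n}.$$
Since $\kappa_{n,\infty}\le2\sqrt{\log n}$ eventually, both assertions follow for $p=\infty$.

Let $p<\infty$ and $\tilde W=(W_2,\dots,W_d)'$. Because $\hat\Sigma\preceq A$, the second identity in (D.1) shows that, with probability tending to one,
$$\|W\|_2^2\ge d-1+\Omega+(\varsigma^2+o_P(1))\,d^2/n.$$
Subtracting $W_1^2$, we get $\|\tilde W\|_2^2\ge d-1+\Omega$ with probability tending to one.

The law of $\tilde W$ is rotation invariant. It is thus the law of $\|\tilde W\|_2\,\tilde Z/\|\tilde Z\|_2$ for an independent $\tilde Z\sim\mathsf N_{d-1}(0,I)$. Apply Chebyshev's inequality to $\Omega$, $\|\tilde Z\|_2^2$ and $\|\tilde Z\|_p^p$, and use (K4). This gives a constant $M_0=M_0(p,\alpha,\eta)$, not depending on the law of $\varepsilon$, such that
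$$\liminf_n\mathbb P\big(\|\tilde W\|_p^p\ge\kappa_{n,p}^p-M_0\sqrt d\big)\ge1-\eta.$$
On the other hand, with probability tending to one,
$$|W_1|^p/\sqrt d\ge(|\varsigma|/3)^p\,\big(d/d_p(n)\big)^{p-1/2}.$$
Both assertions follow from $\|W\|_p^p=|W_1|^p+\|\tilde W\|_p^p$. ∎

## Appendix E: Proofs of the remaining results in Section 3

**Proof of Corollary 3.2.** By Theorem 3.1, the rejection probability equals $\mathbb P(\|Z+b\|_p\ge\kappa_{n,p})+o(1)$. Apply (K4) along subsequences on which $d^{-1/2}\sum_j[\Lambda_p(b_j)-\Lambda_p(0)]$ converges in $[0,\infty]$. ∎

**Lemma E.1.** *Let $\|a\|_2^2=o(\log d)$. Then $\mathbb P(Z+a\in\mathcal C)-\mathbb P(Z\in\mathcal C)\to0$ uniformly over Borel sets $\mathcal C$ that are invariant under signed permutations of the coordinates.*

*Proof.* We may replace $a$ by $\Pi a$, where $\Pi$ is an independent uniform signed permutation. The $\chi^2$-divergence of the law of $Z+\Pi a$ from that of $Z$ equals $\mathbb E\exp(S)-1$, where $S=\langle a,\Pi a\rangle$. We have $\mathbb ES=0$, $\mathbb ES^2=\|a\|_2^4/d$ and $|S|\le\|a\|_2^2$. Hence
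$$\mathbb E\exp(S)-1\le\|a\|_2^4\exp(\|a\|_2^2)/(2d)\to0.\qquad∎$$

**Proof of Theorem 3.3.** For Part 1, take an arbitrary sequence of distributions in $\mathcal P_d^0(L)$. If $p>2$, then $d\le n^\gamma$ eventually for some $\gamma<2/3$.

For finite $p$, (A.3) gives
$$\sum_jg_p(b_j)\le1+2\|b\|_2^p=O\big(1+(d/\sqrt n)^p\big)=o(\sqrt d),$$
so Corollary 3.2 applies.

For $p=\infty$, we have $d^2/n=o(\log d)$. This is immediate for indices with $d\le\sqrt n$, and for the others $\log d\ge\frac12\log n$. Thus $\|b\|_2^2=o(\log d)$, and Theorem 3.1 and Lemma E.1 give the claim.

For Part 2, choose a subsequence with $d\ge c_0d_p(n)$ for some $c_0>0$. Passing to a further subsequence, either $d/n\to0$ or $d/n\ge c_1>0$. In the first case, Part 2 of Theorem 5.1 gives the result.

In the second case take $Y\sim\mathsf N_d(0,I)$. By rotation invariance and the distribution of Hotelling's statistic, $W$ has the law of $Z\sqrt{n/\chi^2_{n-d}}$, with independent factors. With probability tending to one, $\chi^2_{n-d}/n\le1-c_1/2$. Since $\|Z\|_p/\kappa_{n,p}\to1$ in probability, the rejection probability tends to one. ∎

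**Proof of Theorem 3.4.** As above, $\sum_jg_p(b_j)=o(\sqrt d)$. We use the inequality $g_p(y+z)\le2^p(g_p(y)+g_p(z))$.

Suppose $d^{-1/2}\sum_jg_p(\theta_j)$ is bounded along a subsequence. There $\|\theta\|_2^2=O(\sqrt d)$ and $\sum_jg_p(\theta_j+b_j)=O(\sqrt d)$. By Theorem 3.1 and (K4), the test is not consistent.

Conversely, suppose $d^{-1/2}\sum_jg_p(\theta_j)\to\infty$. The vector
$$W(\tau)=\hat\Sigma^{-1/2}(s+\tau\Sigma^{1/2}\theta)$$
is affine in $\tau$. It is the statistic for the data $Y_i-(1-\tau)\mu$, which satisfy Assumption 2.1 with noncentrality $\tau\theta$ and the same $b$.

Fix $\eta\in(0,\alpha)$, and let $\kappa'$ be the Gaussian critical value of level $\eta$. Given $M_0>0$, for large $n$ choose $\tau_n\in(0,1]$ such that $\sum_jg_p(\tau_n\theta_j)=M_0\sqrt d$. If $M_0$ is large enough, Theorem 3.1 and (K4) give
$$\mathbb P(\|W(0)\|_p<\kappa')\to1-\eta,\qquad\liminf_n\mathbb P(\|W(\tau_n)\|_p\ge\kappa')\ge1-\eta.$$
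On the intersection of these events, convexity of $\tau\mapsto\|W(\tau)\|_p$ implies $\|W(1)\|_p\ge\kappa'$. Eventually $\kappa'\ge\kappa_{n,p}$. The power therefore has limit inferior at least $1-2\eta$, and $\eta$ was arbitrary. ∎

## Appendix F: Proofs of Theorems 4.1 and 4.2

Suppose $\liminf_n\mathbb P(\|Z\|_q\ge r_{n,q})>0$. Then $\psi_n$ eventually rejects whenever the $q$-norm based test of some fixed positive level does. We call that test the *$q$-component* of $\psi_n$.

**Proof of Theorem 4.1.** The acceptance region of $\psi_n$ is invariant under signed permutations. Size control thus follows from Theorem 3.1 and Lemma E.1, exactly as for $p=\infty$. Breakdown follows by applying Theorem 3.3 to the $\infty$-component.

For dominance, note that $d=o(d_q(n))$ for every finite $q$. If a test with finite exponent $p$ is consistent, choose a component with finite $q\ge p$. Since $g_q\ge g_p$, Theorem 3.4 shows that this component is consistent.

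If the supremum-norm based test is consistent, it suffices to consider two kinds of subsequences.

- If $\|\theta\|_2^2/\sqrt d\to\infty$, any finite component is consistent by Theorem 3.4.
- If $\|\theta\|_2^2=O(\sqrt d)$, Theorem 3.1 applies. By (K5), consistency at one level then implies consistency at every level. Hence the $\infty$-component is consistent. ∎

**Proof of Theorem 4.2.** The vectors $\xi_i(Y_i-\mu)$ are i.i.d. with mean zero, covariance matrix $\Sigma$ and vanishing third moments. Their law belongs to $\mathcal P_d(L')$ with $L'=O(\ell^{1/4})$. Proposition B.1 thus applies to them with $b=0$ and $C=d^{o(1)}$. Denote the corresponding quantities by $s^\xi$, $A^\xi$ and $V^\xi$.

With $\tilde s=\sum_i\xi_i^2x_i$, we have
$$\|\hat\Sigma^\xi-A^\xi\|\le\frac{2\|s\|_2\|\tilde s\|_2}n+\frac{\|s\|_2^2}{n^2}\sum_i\xi_i^2=O_P(Cd/n).$$
Moreover,
$$W^\xi=(\hat\Sigma^\xi)^{-1/2}(s^\xi+\bar\xi\,\Sigma^{1/2}\theta),\qquad\bar\xi=\nu+O_P(n^{-1/2}).$$
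For $\|\theta\|_2^2=O(\sqrt d)$, the proof of Lemma B.2 therefore gives $\|W^\xi-V^\xi-\nu\theta\|_2=O_P(C\rho)$.

The proof of Part 2 of Theorem 3.1 allows $C=d^{o(1)}$. Its conclusion thus holds for $W^\xi$, with $\nu\theta$ in place of $\theta+b$. This proves size control.

The statistic $W^\xi$ is affine in $\theta$, and $\nu\to1$. So the convexity argument in the proof of Theorem 3.4 applies: a finite $q$-component is consistent whenever $d^{-1/2}\sum_jg_q(\theta_j)\to\infty$. By (K4) and richness, this proves dominance for finite $p$. It also covers $p=\infty$ along subsequences with $\|\theta\|_2^2/\sqrt d\to\infty$.

It remains to treat $p=\infty$ along subsequences with $\|\theta\|_2^2=O(\sqrt d)$. We must show that the Gaussian supremum-norm based test is consistent against $\nu\theta$.

- If $\|\theta\|_\infty\ge3\sqrt{\log d}$, then eventually $\|\nu\theta\|_\infty\ge2\sqrt{\log d}$. Consistency follows from $\kappa_{n,\infty}\sim\sqrt{2\log d}$.
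- Otherwise $\|\nu\theta-\theta\|_\infty=o(1/\sqrt{\log d})$. By (K5), this difference can be absorbed into the critical value.

By (K5) the level is immaterial, so the $\infty$-component of $\psi_n^\xi$ is consistent. ∎

## References

Altonji, J. G. and L. M. Segal (1996): "Small-sample bias in GMM estimation of covariance structures," *Journal of Business & Economic Statistics*, 14, 353–366.

Boot, T. and J. W. Ligtenberg (2023): "Identification- and many instrument-robust inference via invariant moment conditions," arXiv:2303.07822.

Chernozhukov, V., D. Chetverikov, and K. Kato (2013): "Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors," *Annals of Statistics*, 41, 2786–2819.

Chernozhukov, V., D. Chetverikov, and K. Kato (2017): "Central limit theorems and bootstrap in high dimensions," *Annals of Probability*, 45, 2309–2352.

Donald, S. G., G. W. Imbens, and W. K. Newey (2003): "Empirical likelihood estimation and consistent tests with conditional moment restrictions," *Journal of Econometrics*, 117, 55–93.

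Fan, J., Y. Liao, and J. Yao (2015): "Power enhancement in high-dimensional cross-sectional tests," *Econometrica*, 83, 1497–1541.

Fang, X. and Y. Koike (2024): "Large-dimensional central limit theorem with fourth-moment error bounds on convex sets and balls," *Annals of Applied Probability*, 34, 2065–2106.

Fang, X., Z.-Y. Su, J. Wang, and X. Wang (2026): "Sharp fourth-moment Wasserstein CLT bounds," arXiv:2610.35354.

Giessing, A. and J. Fan (2023): "A bootstrap hypothesis test for high-dimensional mean vectors," arXiv:2309.01254.

Hall, P. (1992): *The Bootstrap and Edgeworth Expansion*, Springer.

He, Y., B. Meng, Z. Zeng, and G. Xu (2021): "On the phase transition of Wilks' phenomenon," *Biometrika*, 108, 741–748.

Kock, A. B. and D. Preinerstorfer (2023): "Consistency of $p$-norm based tests in high dimensions: Characterization, monotonicity, domination," *Bernoulli*, 29, 2544–2573. Numbering refers to arXiv:2103.11201.

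Kock, A. B. and D. Preinerstorfer (2024): "Enhanced power enhancements for testing many moment equalities: Beyond the 2- and ∞-norm," arXiv:2407.17888.

Mammen, E. (1993): "Bootstrap and wild bootstrap for high dimensional linear models," *Annals of Statistics*, 21, 255–285.

Newey, W. K. and R. J. Smith (2004): "Higher order properties of GMM and generalized empirical likelihood estimators," *Econometrica*, 72, 219–255.

Oliveira, R. I. (2016): "The lower tail of random quadratic forms with applications to ordinary least squares," *Probability Theory and Related Fields*, 166, 1175–1194.

Pan, G. M. and W. Zhou (2011): "Central limit theorem for Hotelling's $T^2$ statistic under large dimension," *Annals of Applied Probability*, 21, 1860–1910.

Petrov, V. V. (1995): *Limit Theorems of Probability Theory*, Oxford University Press.

Vershynin, R. (2018): *High-Dimensional Probability*, Cambridge University Press.

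Zhilova, M. (2026): "Sharp and explicit Berry–Esseen inequalities over convex sets," arXiv:2611.13106.
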